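\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title{Approximation of Convolutional Neural Networks at the Optimal Rate in Total Depth for Homomorphically Encrypted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To run a pre-trained network under word-wise homomorphic encryption, one approximates it by an arithmetic circuit, preferably of small multiplicative depth. Lee et al.\ proved that replacing each ReLU and max-pooling function by a polynomial of precision $2^{-\alpha}$ gives inference error $C2^{-\alpha}$. If $L$ comparisons occur in series, this takes depth at least $L(\alpha-O(1))$. We show that the precision has to be paid for only once. For a network of size $S$, we obtain the same error bound with a circuit of polynomial size and total depth
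\[
\alpha+O\bigl(L\log\min\{S,\,2+\alpha/L\}\bigr).
\]
Thus the error guaranteed at total depth $D$ improves from order $2^{-D/L}$ to order $2^{-D}$, which is optimal for every non-affine network. For any fixed $\delta>0$, depth $(1+\delta)\alpha+O(L)$ is possible with only $O(\alpha+\log L)$ non-scalar multiplications per comparison. We also construct networks that require depth $\alpha+L/2-6$. No retraining and no assumption on the ranges of hidden values are needed.
\end{abstract}

\section{Introduction}

Homomorphic encryption (HE) lets a server classify data that it cannot read. Word-wise schemes such as CKKS \cite{ckks} provide additions and multiplications, so a network with ReLU and max-pooling functions must first be approximated by an arithmetic circuit. The multiplicative depth of this circuit governs the modulus needed for leveled evaluation, or the number of successive rounds of bootstrapping.

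Lee, Lee, Lee, Kim, Kim, and No \cite{lee} substitute composite minimax polynomials for the non-arithmetic functions of a pre-trained model. Their main theorem \cite[Theorem 4]{lee}, extended to residual blocks in \cite[Theorem 5]{lee}, bounds the inference error by $C2^{-\alpha}$, where $\alpha$ is the precision parameter and $C$ does not depend on $\alpha$. However, each substituted polynomial needs degree $\Omega(2^\alpha)$, and each layer waits for the previous one to finish. With $L$ comparisons in series, one more bit of guaranteed precision costs about $L$ more levels. A better polynomial for a single ReLU cannot remove this factor.

\subsection{Our contributions}

We approximate the model as a whole, so that one more bit costs one more level. Table~\ref{tab} summarizes the results. Our constant $C$ is explicit. For architectures such as VGGNet and ResNet it is no larger than the constant obtained in \cite{lee}.

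\begin{table}[h]
\centering
\caption{Cost of inference error $C2^{-\alpha}$. The model has size $S$ and $N$ binary maxima, at most $L$ of them on a path.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & total depth & non-scalar multiplications\\
\midrule
Construction of \cite{lee} & at least $L(\alpha-O(1))$ & at least $N(\alpha-O(1))$\\
Theorem~\ref{thm:stream}, $0<\delta<1$ & $(1+\delta)\alpha+O(L\log(2/\delta))$ & $O_\delta(N(\alpha+\log L))$\\
Theorem~\ref{thm:main} (main) & $\alpha+O(L\log\min\{S,2+\alpha/L\})$ & $(S\alpha)^{O(1)}$\\
\midrule
Theorem~\ref{thm:lower}, any non-affine $\F$ & at least $\alpha-O_\F(1)$ & unrestricted\\
Theorem~\ref{thm:lower}, worst case & at least $\alpha+L/2-O(1)$ & unrestricted\\
\bottomrule
\end{tabular}
\end{table}

There are two constructions. In the first, each neuron emits a sequence of increasingly accurate values, and the next layer starts work on the coarse ones. A comparison then adds a short delay instead of $\alpha$ levels. The second construction extracts the digits of the input in blocks of decreasing length, and processes each block while the later digits are still being extracted. Its overhead does not depend on $\alpha$ at all.

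\subsection{Related works}

Composite approximations of the sign function were developed in \cite{ckk,minimax}, and iterative approximations were accelerated in \cite{asor}. For whole networks, later work selects the polynomials layer by layer \cite{autofhe}, optimizes their intervals \cite{woo}, or certifies their ranges and the output error \cite{kern}. These methods, like the polynomial networks of \cite{goel}, replace one activation at a time, so the depths of successive activations add up. RBOOT \cite{rboot} merges ReLU with bootstrapping. It also treats activations one at a time, and it lies outside the arithmetic model considered here. The multivariate Jackson theorem \cite{ns} gives approximants of degree $O_\F(2^\alpha)$, but these have exponentially many coefficients and the theorem supplies no small circuit. We know of no earlier construction of polynomial size and depth $(1+o(1))\alpha$ for general deep networks.

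Several of our ingredients are borrowed. Overlapping operations by producing leading digits first is the principle of on-line arithmetic \cite{online}, which has been applied to neural networks in hardware \cite{fgie}. Repeated squaring of an approximate exponential is used in CKKS bootstrapping \cite{boot}. The polynomial $3x^2-2x^3$ is a standard tool for comparison and error cleaning \cite{ckk,bleach}, and Boolean circuits are simulated over CKKS in \cite{bleach}. Shifts are a familiar way to avoid the discontinuities of rounding; see, for example, \cite{lu}. The new point is to realize on-line evaluation by polynomials, uniformly over all real inputs in a box, at one level per bit.

\section{Preliminaries}

Logarithms have base two, $\|\cdot\|$ is the infinity norm, and $\alpha$ is a positive integer. Constants in $O(\cdot)$ are absolute unless a subscript is shown. All proofs are in Appendix~\ref{app}.

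\subsection{Arithmetic circuits}

A circuit consists of affine gates with real coefficients and binary product gates, the latter being the non-scalar multiplications. Its size is its number of edges. Inputs have depth $0$, and constants are given depth $-\infty$. The depth $\dep$ of an affine gate is the largest depth of its arguments, and a product gate adds one to this. A circuit of depth $D$ computes polynomials of degree at most $2^D$. A product of $n$ values, or a univariate polynomial of degree $n$, costs $\lceil\log n\rceil$ levels and fewer than $n$ products. Complex numbers are stored as pairs of reals.

\subsection{Deep learning models and their normal form}

A \emph{model} $\F:\mathbb R^d\to\mathbb R^{d'}$ is a composition of linear blocks $x\mapsto\mathbf Ax+\mathbf b$, ReLU blocks, max-pooling blocks with arbitrary windows, and residual blocks $x\mapsto\mathcal G(x)+\mathbf Px$, where $\mathcal G$ is a model. We assign to these blocks the factors
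\[
\|\mathbf A\|,\qquad 1,\qquad 1,\qquad \lambda(\mathcal G)+\|\mathbf P\|,
\]
respectively, and let $\lambda(\F)$ be the product of the factors. The inputs lie in $[-B,B]^d$, and we put
\[
C=B\lambda(\F).
\]
A ReLU counts as one binary maximum, and a pooling window as a balanced tree of binary maxima. Let $N$ be the number of binary maxima, let $L\ge1$ be the largest number of them on a path, and let $S=d+d'+N+1\ge4$.

\paragraph{Relation to the constant in \cite{lee}}
Suppose that the first nonlinear block is a ReLU or max-pooling block, as in VGGNet and ResNet. Evaluate the preceding linear blocks exactly and regard their output as the input. It lies in $[-B,B]^d$ under the assumptions of \cite{lee}. In the proofs of \cite{lee}, the error constant is at least $B$ after the first nonlinear block, and each later block multiplies it by at least its factor. It is therefore at least our $C$. Softmax is not approximated in \cite{lee}, and we omit it. An exact final softmax halves both error bounds \cite[Lemma 1]{lee}.

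\medskip
Write $c_+=\max(c,0)$ and $c_-=\max(-c,0)$. Both ReLU and max-pooling reduce to the function
\[
\mu_c(u,u')=\max(u+c,u')-c_+=\max(u-c_-,\,u'-c_+).
\]
Call a linear form \emph{admissible} if the absolute values of its coefficients sum to at most one.

\begin{definition}
A normalized model $f_c$ with bias vector $c\in[-2,2]^N$ computes $v_j=x_j$ for $j\le d$ and
\[
v_j=\mu_{c_j}\bigl(\ell_j(v),\ell'_j(v)\bigr)\qquad(d<j\le d+N),
\]
where $\ell_j,\ell'_j$ are admissible forms in $v_1,\dots,v_{j-1}$. Its outputs are admissible forms in $v$. The level of $v_j$ is the largest number of $\mu$-gates on a path ending at $v_j$, and is at most $L$.
\end{definition}

Let $\clip$ be the nearest-point map onto $[-2,2]$. Part (c) below says that zooming in on a normalized model changes only its biases.

\begin{lemma}\label{lem:normal}
(a) For every model there is a normalized model with $\F(Bx)=\F(0)+Cf_c(x)$ for $\|x\|\le1$.

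(b) Each $v_j$ and each output of $f_c$ vanishes at $0$ and is $1$-Lipschitz on $\mathbb R^d$. Also, $\|f_c(x)-f_{\tilde c}(x)\|\le L\|c-\tilde c\|$.

(c) For $a\in\mathbb R^d$, $h>0$, and $\|\xi\|\le1$, we have $f_c(a+h\xi)=f_c(a)+hf_{Z(c,a,h)}(\xi)$, where
\[
Z(c,a,h)_j=\clip\frac{c_j+\ell_j(v(a))-\ell'_j(v(a))}{h}.
\]
\end{lemma}

\section{Streamed polynomial approximation of the ReLU and max-pooling functions}

In this section all quantities are functions of the circuit input, and all inequalities hold throughout its domain. The targets $y,z,u,u'$ need not be computed by the circuit.

\subsection{Comparison with a gradually refined input}

Suppose that the $s$th bit of precision of $y$ becomes available at depth $D+s$. The next lemma finds the sign of $y$ shortly after the last necessary bit arrives.

\begin{lemma}\label{lem:sign}
Let $n,p\ge2$ be integers, $D\in\mathbb R$, and $|y|\le1$. Suppose that a circuit computes $y_0,\dots,y_{n+3}$ with $|y_s-y|\le2^{-s}$ and $\dep y_s\le D+s$. With $O((n+p)^2)$ further gates, it can compute a value in $[0,1]$ of depth at most $D+n+O(\log(n+p))$ that is within $2^{-p}$ of $\mathbf 1[y>0]$ whenever $|y|\ge2^{-n}$.
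\end{lemma}

\subsection{Streamed approximate polynomials of the max function}

Fix an integer $M\ge8$ and put $\rho=1+K(\log M)/M$, where $K$ is an absolute constant chosen in the proof of Theorem~\ref{thm:max}.

\begin{definition}
A stream for $z$ with delay $D$ is a sequence of circuit values $z_0,z_1,\dots$ such that $|z_t-z|\le2^{-t}$ and $\dep z_t\le D+\rho t$.
\end{definition}

Applying an admissible form termwise to streams gives a stream with the same delay. A maximum increases the delay by an amount independent of the precision.

\begin{theorem}\label{thm:max}
Let $c\in[-2,2]$ be a constant, and let streams with delay $D$ be given for $u,u'\in[-2,2]$. One can compute values $o_0,o_1,\dots$ such that
\[
|o_t-\mu_c(u,u')|\le2^{-t-1},\qquad \dep o_t\le D+\rho t+O(\log M).
\]
The values $o_0,\dots,o_T$ together require $O(M^2(T+1))$ further gates.
\end{theorem}

The construction keeps two soft flags that record whether either argument is already known to be the larger. While neither flag is set, the difference of the arguments is small, so it can be magnified and passed to Lemma~\ref{lem:sign}. Once a flag is set, it converges fast enough to suppress the magnified difference.

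\section{Theoretical analysis of the approximate deep learning model}

\subsection{Upper bounds on the total depth}

Using Theorem~\ref{thm:max} at every comparison gives a trade-off between depth and multiplications.

\begin{theorem}\label{thm:stream}
For every model $\F$, every $\alpha$, and every integer $M\ge8$, there is a circuit with error at most $C2^{-\alpha}$ on $[-B,B]^d$ and depth at most
\[
\alpha+O\bigl((L+\alpha/M)\log M\bigr).
\]
It has $O(M^2N(\alpha+\log L))$ non-scalar multiplications and size $(SM\alpha)^{O(1)}$.
\end{theorem}

Taking $M$ of order $\delta^{-1}\log(2/\delta)$ gives the second row of Table~\ref{tab}. Taking $M=8+\lceil\alpha/L\rceil$ gives depth $\alpha+O(L\log(2+\alpha/L))$.

To remove the remaining dependence of the overhead on $\alpha$, we digitize the input. No polynomial can do this correctly everywhere. We therefore use $d+1$ shifted grids, together with weights that nearly vanish on the grids where extraction fails.

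\begin{lemma}\label{lem:digits}
Let $k\ge0$, $2\le n\le k+2$, and $p\ge2$ be integers. There is a circuit of size $(d+k+p)^{O(1)}$ and depth $k+O(\log(dnp))$ that computes, for $x\in[-1,1]^d$, values
\[
w_\sigma,\ \beta_{\sigma,j,l}\in[0,1]\qquad(0\le\sigma\le d,\ 1\le j\le d,\ 0\le l<n)
\]
with $\sum_\sigma w_\sigma=1$ and the following property. Call $\sigma$ good for $x$ if, for all $j$ and $l$, the value $\beta_{\sigma,j,l}$ is within $2^{-p}$ of binary digit $l$ of
\[
\bigl\lfloor 2^kx_j+\sigma/(d+1)\bigr\rfloor\bmod 2^n .
\]
If $\sigma$ is not good for $x$, then $w_\sigma\le2^{-p}$.
\end{lemma}

Combining this lemma with Lemma~\ref{lem:normal}(c) and Theorem~\ref{thm:stream}, we obtain the main result.

\begin{theorem}\label{thm:main}
For every model $\F$ and every $\alpha$, there is a circuit $\widehat\F^\alpha$ of size $(S\alpha)^{O(1)}$ and total depth at most
\[
\alpha+O\bigl(L\log\min\{S,\,2+\alpha/L\}\bigr)
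\]
such that $\|\widehat\F^\alpha(x)-\F(x)\|\le C2^{-\alpha}$ for every $x\in[-B,B]^d$.
\end{theorem}

\subsection{Lower bounds on the total depth}

The coefficient of $\alpha$ cannot be reduced, and an additional term linear in $L$ is unavoidable. Both statements hold for circuits of any size.

\begin{theorem}\label{thm:lower}
(a) If $\F$ is not affine on $[-B,B]^d$, there is $c_\F>0$ such that every circuit of depth at most $D$, $D\ge0$, has error at least $c_\F2^{-D}$ on $[-B,B]^d$.

(b) For every even $L\ge2$ and every $\alpha$, there is a model with this $L$ and $B=C=1$ for which error $2^{-\alpha}$ requires depth at least $\alpha+L/2-6$.
\end{theorem}

Hence, for each fixed non-affine model, the least error at total depth $D$ is $\Theta_\F(2^{-D})$, and circuits of size polynomial in $S$ and $D$ attain this order. In the range $\alpha=O(L)$, the worst-case depth is $\alpha+\Theta(L)$ as $L\to\infty$.

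\section{Discussion of the cost on encrypted data}

As in the analysis of \cite{lee}, our theorems concern exact real arithmetic and do not account for encryption noise. Some implementations also spend a level on multiplication by a non-integer constant. This changes only the constants in our $O(\cdot)$ terms, since the leading term $\alpha$ comes entirely from taking powers.

The reduction in depth has a price. Theorem~\ref{thm:stream} evaluates each linear block $O(\alpha+\log L)$ times instead of once, and Theorem~\ref{thm:main} has a larger polynomial overhead. We have not optimized the constants or run experiments, and we claim no speed-up at the precisions $\alpha\le14$ used in the experiments of \cite{lee}.

\section{Conclusion}

We showed that the inference error $C2^{-\alpha}$ can be reached at polynomial size with total depth $\alpha+O_\F(1)$, in place of about $L\alpha$. For every non-affine model this depth is optimal up to an additive term independent of $\alpha$. The worst-case overhead lies between $L/2-O(1)$ and $O(L\log\min\{S,2+\alpha/L\})$. Whether the logarithmic factor is necessary remains open.

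\appendix
\section{Proofs of the theorems and lemmas}\label{app}

We use two elementary tools.

\emph{Exponentials.} For real $u$, the first $m$ Taylor terms of $e^{\ii u}$ have error at most $|u|^m/m!\le(e|u|/m)^m$. So degree $O(R+q)$ gives error $2^{-q}$ on $[-R,R]$. If each of $m$ factors of modulus one is perturbed by at most $\gamma\le1/m$, their product changes by at most $e^{m\gamma}-1\le2m\gamma$.

\emph{Cleaning.} The polynomial $H(x)=3x^2-2x^3$ is an increasing map of $[0,1]$ onto itself. It satisfies $H(1-x)=1-H(x)$ and $3H(x)\le(3x)^2$, and $H(x)<x$ on $(0,1/2)$. For $q\ge2$, let $H_q$ be its $\lceil\log(q+1)\rceil$-fold iterate. Then $H_q$ costs $O(\log q)$ gates, and
\begin{equation}\label{eq:clean}
H_q(x)=1-H_q(1-x)\le2^{-q}x\qquad(0\le x\le1/8).
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:normal}]
For $h>0$ and $|u|,|u'|\le1$,
\begin{equation}\label{eq:zoom}
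\max(U+hu,\,U'+hu')=\max(U,U')+h\,\mu_{\clip((U-U')/h)}(u,u').
\end{equation}
Without clipping this is the definition of $\mu$. Clipping changes nothing, since $\mu_c(u,u')=u$ for $c\ge2$ and $\mu_c(u,u')=u'$ for $c\le-2$.

The function $\mu_c$ vanishes at $(0,0)$ and is $1$-Lipschitz in $(u,u')$. It is also $1$-Lipschitz in $c$, as a difference of two functions with slopes in $\{0,1\}$. Induction on the level gives (b). Induction using \eqref{eq:zoom}, with $U=\ell_j(v(a))+c_j$ and $U'=\ell'_j(v(a))$, gives (c).

For (a), we maintain the following description of the current vector on input $Bx$: each coordinate is its value at $x=0$ plus $h$ times an admissible form in $v$. Initially $h=B$. A linear block preserves the description with $h$ replaced by $\|\mathbf A\|h$. By (b) and \eqref{eq:zoom}, a binary maximum preserves it with the same $h$ and one new $\mu$-gate; the constant argument of a ReLU has the zero form. If $h=0$, the vector is constant and no gate is needed. In a residual block the two branches have scales $\lambda(\mathcal G)h$ and $\|\mathbf P\|h$. Their sum has the sum of these scales, because convex combinations of admissible forms are admissible. At the output, $h=C$.
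\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:sign}]
Put $\Delta_0=y_3$ and $\Delta_j=2^j(y_{j+3}-y_{j+2})$ for $1\le j\le n$. Then
\[
|\Delta_j|\le2,\qquad \dep\Delta_j\le D+j+3,\qquad \sum_{j=0}^s2^{s-j}\Delta_j=2^sy_{s+3}.
\]
Let $E$ be a polynomial of degree $O(n)$ within $2^{-n-5}$ of $e^{\ii u}$ on $[-2,2]$. For $0\le s\le n$, compute
\[
\psi_s=\operatorname{Im}\prod_{j=0}^sE(\Delta_j)^{2^{s-j}}
\]
by repeated squaring followed by a balanced product. The $j$th power has depth at most $D+j+O(\log n)+(s-j)$. Thus $\dep\psi_s\le D+s+O(\log n)$, and all the $\psi_s$ together take $O(n^2)$ gates. Counted with multiplicity there are fewer than $2^{n+1}$ factors, so $|\psi_s-\sin(2^sy_{s+3})|\le1/8$. Therefore
\begin{equation}\label{eq:psi}
|\psi_s-\sin(2^sy)|\le1/4.
\end{equation}

Let $\gamma=2^{-p}/(n+2)$. The map $u\mapsto\frac12+\frac14(u-\frac38)$ sends $[-5/4,5/4]$ into $[0,1]$. Its value is at most $15/32$ for $u\le1/4$ and at least $17/32$ for $u\ge1/2$. A fixed number of iterations of $H$ moves these two ranges into $[0,1/8]$ and $[7/8,1]$. By \eqref{eq:clean}, we obtain with $O(\log(n+p))$ gates a polynomial $\chi:[-5/4,5/4]\to[0,1]$ such that $\chi(u)\le\gamma$ for $u\le1/4$ and $\chi(u)\ge1-\gamma$ for $u\ge1/2$. Put $a_s=\chi(\psi_s)$ and $b_s=\chi(-\psi_s)$, and output
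\[
\Sigma=\sum_{s=0}^na_s\prod_{j<s}(1-a_j)(1-b_j).
\]
With balanced products, the depth and the number of gates are as claimed. The identity $\sum_{s\le m}a_s\prod_{j<s}(1-a_j)=1-\prod_{j\le m}(1-a_j)$ shows that $\Sigma\in[0,1]$.

Suppose $|y|\ge2^{-n}$, and let $m\le n$ be the least nonnegative integer with $2^m|y|\ge1$. Then $2^m|y|<2$. Hence $\sin(2^sy)$ has the sign of $y$ for all $s\le m$, and $|\sin(2^my)|>3/4$.

If $y>0$, then \eqref{eq:psi} gives $b_s\le\gamma$ for $s\le m$ and $a_m\ge1-\gamma$. By the identity, $\Sigma\ge(1-\gamma)^{n+1}\ge1-2^{-p}$. If $y<0$, then $a_s\le\gamma$ for $s\le m$. The terms with $s>m$ contain the factor $1-b_m\le\gamma$, so by the identity they sum to at most $\gamma$. Thus $\Sigma\le(n+2)\gamma=2^{-p}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:max}]
Put $z=(u-u'+c)/8$. Let $z_t=(u_t-u'_t+c)/8$ for $t\ge0$, and $z_t=0$ for $t<0$. Then $|z|\le1$, $|z_t-z|\le2^{-t}$, and $\dep z_t\le D+\rho t$ for all integers $t$. Write
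\[
\theta_t=2^tz,\qquad \varepsilon_t=\frac1{16\max(1,|\theta_t|)}.
\]
We construct flags $P_t,Q_t\in[0,1]$ satisfying
\begin{equation}\label{eq:inv}
\begin{aligned}
\theta_t\le1&\ \Rightarrow\ P_t\le\varepsilon_t,&\qquad \theta_t\ge2&\ \Rightarrow\ 1-P_t\le\varepsilon_t,\\
\theta_t\ge-1&\ \Rightarrow\ Q_t\le\varepsilon_t,& \theta_t\le-2&\ \Rightarrow\ 1-Q_t\le\varepsilon_t.
\end{aligned}
\end{equation}
For $t\le0$ the constants $P_t=Q_t=0$ suffice.

\emph{(i) The step from $t$ to $t+M$, for $t>-M$.} Drop the index $t$, and write $\theta'=2^M\theta$ and $G=(1-P)(1-Q)$. If $|\theta|\ge2$ then $G\le\varepsilon$, so in all cases $|G\theta|\le2$. Apply Lemma~\ref{lem:sign} with $n=M+4$ and $p=4$ to
\[
y^\pm=\tfrac14\bigl(\pm G\theta-\tfrac54 2^{-M}\bigr),\qquad
y^\pm_s=\tfrac14\bigl(\pm2^tGz_{t+s}-\tfrac54 2^{-M}\bigr).
\]
Indeed, $|y^\pm|\le1$ and $|y_s^\pm-y^\pm|\le2^{-s}$. The two results $a^\pm\in[0,1]$ satisfy
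\[
\pm G\theta'\le1\ \Rightarrow\ a^\pm\le\tfrac1{16},\qquad
\pm G\theta'\ge\tfrac32\ \Rightarrow\ a^\pm\ge\tfrac{15}{16}.
\]
The values $\tilde P=P+Ga^+$ and $\tilde Q=Q+Ga^-$ lie in $[0,1]$. Define
\[
P_{t+M}=H_{M+2}(\tilde P),\qquad Q_{t+M}=H_{M+2}(\tilde Q).
\]

\emph{(ii) The step preserves \eqref{eq:inv}.} By symmetry, assume $\theta\ge0$. Put $\eta=\min(1/8,4\varepsilon)$. Since $2^{-M-2}\eta\le\varepsilon_{t+M}$, by \eqref{eq:clean} it is enough to show
\[
\tilde Q\le\eta,\qquad \theta'\le1\Rightarrow\tilde P\le\eta,\qquad \theta'\ge2\Rightarrow1-\tilde P\le\eta .
\]
If $\theta\ge2$, then $1-\tilde P\le\varepsilon$ and $\tilde Q\le Q+G\le2\varepsilon\le\eta$, as required.

Now let $0\le\theta<2$, so that $\eta=1/8$. We have $\tilde Q\le Q+a^-\le1/8$. If $\theta'\le1$, then also $\tilde P\le P+a^+\le1/8$. Finally suppose $\theta'\ge2$. We may assume $1-P>1/8$, since $\tilde P\ge P$. If $\theta\le1$, then $G\ge(15/16)^2>3/4$. If $\theta>1$, then $G\ge15/128$ and $\theta'>256$. In both cases $G\theta'\ge3/2$, so
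\[
1-\tilde P=(1-P)\bigl(1-(1-Q)a^+\bigr)\le1-(15/16)^2\le1/8.
\]

\emph{(iii) Depth of the flags.} We claim that $P_t$ and $Q_t$ have depth at most $D_t=D+\rho t+2K\log M$. This is trivial for $t\le0$. Assume it for $t$. For $0\le s\le M+7$ we have $\rho s\le s+2K\log M$, and hence $\dep y^\pm_s\le D_t+2+s$. By Lemma~\ref{lem:sign}, the new flags have depth at most $D_t+M+O(\log M)$, with an implied constant that does not depend on $K$. Choose $K$ to be at least this constant. The bound is then at most $D_t+\rho M=D_{t+M}$.

\emph{(iv) The output.} Define
\[
o_t=P_{t+6}(u_{t+2}-c_-)+(1-P_{t+6})(u'_{t+2}-c_+).
\]
Its depth is as claimed because $\rho=O(1)$. Replacing $u_{t+2},u'_{t+2}$ by $u,u'$ changes this convex combination by at most $2^{-t-2}$, and yields $u'-c_++8P_{t+6}z$. On the other hand, $\mu_c(u,u')=u'-c_++8\max(z,0)$. For every $s$ we have
\[
|P_s\theta_s-\max(\theta_s,0)|\le2;
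\]
this is immediate if $|\theta_s|<2$, and follows from \eqref{eq:inv} otherwise. The total error is therefore at most $2^{-t-2}+16\cdot2^{-t-6}=2^{-t-1}$. The values $o_0,\dots,o_T$ use nonconstant flags only with indices $1,\dots,T+6$, and each index costs $O(M^2)$ gates.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:stream}]
By Lemma~\ref{lem:normal}(a), it suffices to approximate $f_c$ within $2^{-\alpha}$ on $[-1,1]^d$. Let $T=\alpha+\lceil\log L\rceil$, and let $K_1\log M$ bound the additional delay in Theorem~\ref{thm:max}. For each $v_j$ of level $k$, we construct $\hat v_j$ with $|\hat v_j-v_j|\le k2^{-T}$. We also construct a stream for $\hat v_j$ with delay $kK_1\log M$ that equals $\hat v_j$ from index $T$ on.

For an input, use the constant sequence $x_j$. For a gate of level $k\ge1$, apply $\ell_j$ and $\ell'_j$ termwise to the earlier streams. This gives streams for $u=\ell_j(\hat v)$ and $u'=\ell'_j(\hat v)$. These values are within $(k-1)2^{-T}\le1$ of the exact arguments, so they lie in $[-2,2]$. Apply Theorem~\ref{thm:max} and set $\hat v_j=o_T$. Since $\mu_{c_j}$ is $1$-Lipschitz, $|\hat v_j-v_j|\le k2^{-T}$. Since $|o_t-o_T|\le2^{-t}$ for $t\le T$, the sequence $o_0,\dots,o_T,o_T,\dots$ is the required stream.

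The output forms applied to $\hat v$ have error at most $L2^{-T}\le2^{-\alpha}$. Their depth is at most
\[
\rho T+K_1L\log M=\alpha+O((L+\alpha/M)\log M).
\]
Each of the $N$ maxima uses $O(M^2T)$ gates, which gives the remaining bounds.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:digits}]
\emph{(i) Sines.} Let $k'\ge0$ and $q\ge2$ be integers, let $|\omega|\le2\pi2^{k'}$, and let $\varphi$ be real. We claim that $\sin(\omega x+\varphi)$ can be computed within $2^{-q}$ on $[-1,1]$ at depth $k'+O(\log q)$ and size polynomial in $k'+q$.

Put $g=\min(k',\lceil\log(k'+q)\rceil)$. Approximate $\exp(\ii2^{g-k'}\omega x)$ within $2^{-k'-q-1}$ by a polynomial of degree $O(2^g+k'+q)=O(k'+q)$. Square it $k'-g$ times, multiply by $e^{\ii\varphi}$, and take the imaginary part. The error is at most $2^{-q}$, and the depth is at most $\log(k'+q)+k'-g+O(1)$. This is $k'+O(1)$ if $g<k'$. If $g=k'$, it is at most $k'+\log q+O(1)$, because $k'+q\le2^{k'}q$.

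Below, we apply Lemma~\ref{lem:sign} with a gap $2^{-n'}$ by taking all $y_s$ equal to one such approximation of accuracy $2^{-n'-3}$.

\emph{(ii) Weights.} Let $J=d+1$ and $y_{\sigma,j}=2^kx_j+\sigma/J$. For each $j$, at most one $\sigma$ has $\dist(y_{\sigma,j},\mathbb Z)<1/(2J)$. Hence some $\sigma^*$ has $\dist(y_{\sigma^*,j},\mathbb Z)\ge1/(2J)$ for all $j$. Call $\sigma$ \emph{unsafe} if $\dist(y_{\sigma,j},\mathbb Z)\le1/(8J)$ for some $j$. Recall that $2\dist(y,\mathbb Z)\le|\sin\pi y|\le\pi\dist(y,\mathbb Z)$. Thus
\[
\sin^2(\pi y_{\sigma,j})-\frac1{2J^2}=\frac{1-\cos(2\pi y_{\sigma,j})}2-\frac1{2J^2}
\]
is at least $1/(2J^2)$ for all $j$ if $\sigma=\sigma^*$, and is at most $-1/(4J^2)$ for some $j$ if $\sigma$ is unsafe. Apply (i) and Lemma~\ref{lem:sign} to these quantities, with $k'=k$, $n'=\lceil\log(4J^2)\rceil$, and output error at most $2^{-p}/d$. Multiply the results over $j$ to get $g_\sigma\in[0,1]$. Then $g_{\sigma^*}\ge1-2^{-p}$, and $g_\sigma\le2^{-p}$ for unsafe $\sigma$. Define
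\[
w_\sigma=g_\sigma\prod_{\sigma'<\sigma}(1-g_{\sigma'})\quad(\sigma<d),\qquad w_d=\prod_{\sigma'<d}(1-g_{\sigma'}).
\]
These weights are nonnegative, sum to one, and have depth $k+O(\log(dp))$. Every unsafe $\sigma$ has $w_\sigma\le2^{-p}$. For $\sigma=d$, this holds because then $\sigma^*<d$.

\emph{(iii) Digits.} Suppose that $\sigma$ is not unsafe, and write $y=y_{\sigma,j}$. Digit $l$ is $\lfloor y/2^l\rfloor\bmod2$, which equals $1$ exactly when $-\sin(\pi y/2^l)>0$. Moreover, $|\sin(\pi y/2^l)|\ge2^{-l}/(4J)$. For every $\sigma$, define $\beta_{\sigma,j,l}$ by applying (i) and Lemma~\ref{lem:sign} to $-\sin(\pi y_{\sigma,j}/2^l)$, with
\[
k'=\max(k-l,0)\le k-l+1,\qquad n'=l+\lceil\log4J\rceil .
\]
The depth is $k'+n'+O(\log(n'+p))=k+O(\log(dnp))$. The result always lies in $[0,1]$, and every $\sigma$ that is not unsafe is good. All parts have polynomial size.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
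Theorem~\ref{thm:stream} with $M=8+\lceil\alpha/L\rceil$ gives the bound involving $2+\alpha/L$. For the other bound, let $\alpha\ge2$. We approximate $f_c$ within $34\cdot2^{-\alpha}$ on $[-1,1]^d$, at polynomial size and depth $\alpha+O(L\log S)$. Replacing $\alpha$ by $\alpha+6$ and using Lemma~\ref{lem:normal}(a) then proves the theorem.

\emph{(i) Scales.} Let $r\ge1$ be least with $S^r\ge\alpha$. Put $m_0=\alpha$ and $m_i=S^{r-i}$ for $1\le i\le r$, so that $m_i<m_{i-1}\le Sm_i$. Define
\[
k_i=\alpha-m_i,\qquad n_i=k_i-k_{i-1},\qquad \epsilon_i=2^{-2m_i},\qquad \tau_i=L\log(Sm_i).
\]
Then $k_0=0$ and $k_r=\alpha-1$. Since the $m_i$ are distinct positive integers,
\begin{equation}\label{eq:sum}
\sum_{i=0}^r2^{-k_i}\epsilon_i=2^{-\alpha}\sum_{i=0}^r2^{-m_i}\le2^{-\alpha}.
\end{equation}

\emph{(ii) An expansion along a path of shifts.} Fix a path $(\sigma_1,\dots,\sigma_r)\in\{0,\dots,d\}^r$. Put $Y_0=0$ and, coordinatewise, $Y_i=\lfloor2^{k_i}x+\sigma_i/(d+1)\rfloor$ for $i\ge1$. Let
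\[
\xi_i=2^{k_i}x-Y_i,\qquad a_i=2^{-n_i}Y_i-Y_{i-1}.
\]
Then $\xi_0=x$, $\|\xi_i\|\le1$, and $\xi_{i-1}=a_i+2^{-n_i}\xi_i$. In particular $\|a_i\|<2$. The integer vector $2^{n_i}a_i$ is therefore determined by its residue modulo $2^{n_i+2}$. One subtraction per coordinate recovers it from the lowest $n_i+2$ bits of $Y_i$ and the lowest two bits of $Y_{i-1}$.

In (iii) we compute fixed-point vectors $c^{(i)}\in[-2,2]^N$ and $\phi_i$, depending only on $x$ and $\sigma_1,\dots,\sigma_i$, such that
\begin{equation}\label{eq:stage}
\begin{gathered}
\|c^{(0)}-c\|\le\epsilon_0/L,\qquad
\|c^{(i)}-Z(c^{(i-1)},a_i,2^{-n_i})\|\le\epsilon_i/L,\\
\|\phi_i-f_{c^{(i-1)}}(a_i)\|\le\epsilon_{i-1}.
\end{gathered}
\end{equation}
Let $V_i=2^{-k_i}f_{c^{(i)}}(\xi_i)$. Lemma~\ref{lem:normal}(b),(c) gives $\|V_0-f_c(x)\|\le\epsilon_0$, $\|V_r\|\le2^{1-\alpha}$, and
\[
\|V_{i-1}-2^{-k_{i-1}}\phi_i-V_i\|\le2^{-k_{i-1}}\epsilon_{i-1}+2^{-k_i}\epsilon_i .
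\]
Telescoping and \eqref{eq:sum} show that, on every path,
\begin{equation}\label{eq:expand}
\Bigl\|f_c(x)-\sum_{i=1}^r2^{-k_{i-1}}\phi_i\Bigr\|\le4\cdot2^{-\alpha}.
\end{equation}

\emph{(iii) Boolean stages.} We store $c^{(i)}$ with $O(m_i+\log S)$ bits per entry, and hard-wire $c^{(0)}$. Stage $i$ is a Boolean circuit. It reads $c^{(i-1)}$ and the bits of $Y_i,Y_{i-1}$ specified above, forms $a_i$, and evaluates the normalized model at $a_i$. It uses hard-wired rounded weights and $W=3m_{i-1}+O(\log S)$ fractional bits.

The exact values $v_j(a_i)$ have absolute value at most $2$, and admissible forms and $\mu$-gates are $1$-Lipschitz. By induction, each level adds an error $O(S2^{-W})$ and the computed values stay in $[-3,3]$. Forming $Z$ multiplies the errors by $O(2^{n_i})$, where $n_i\le m_{i-1}$. With a large enough constant in $W$, followed by rounding to the storage length, we obtain \eqref{eq:stage}.

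Multiplication and comparison of $W$-bit numbers, and summation of $S$ such numbers, have fan-in-two Boolean circuits of polynomial size and depth $O(\log(SW))$ \cite[Chapter 3]{wegener}. Here $\log(SW)=O(\log(Sm_i))$. So stage $i$ can be built from NAND gates with size $(S\alpha)^{O(1)}$ and depth at most $K_2\tau_i$, for an absolute $K_2\ge1$. We write $\phi_i$ in two's complement with three integer bits. Each entry is then a linear form in its bits whose coefficients have total absolute value at most $8$.

\emph{(iv) The arithmetic circuit.} Put
\[
R_i=\Bigl\lceil K_2\sum_{j=i}^r\tau_j\Bigr\rceil,\qquad p_i=R_i+2m_{i-1}.
\]
For all $i=1,\dots,r$ in parallel, apply Lemma~\ref{lem:digits} to $x$ with $(k,n,p)=(k_i,n_i+2,p_i)$. This gives approximate bits and weights $w_{i,\sigma}$. For each prefix $\nu=(\sigma_1,\dots,\sigma_i)$, take a copy of stage $i$. Feed it the approximate bits and the bias output of the copy for $(\sigma_1,\dots,\sigma_{i-1})$, and replace each NAND gate by $(a,b)\mapsto1-ab$. Let $\hat\phi_\nu$ be the resulting value of $\phi_i$. The output is
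\[
\hat f(x)=\sum_{i=1}^r2^{-k_{i-1}}\sum_{\nu=(\sigma_1,\dots,\sigma_i)}w_{1,\sigma_1}\cdots w_{i,\sigma_i}\,\hat\phi_\nu .
\]

\emph{(v) Error.} Fix $x$. All simulated bits stay in $[0,1]$, so we always have $\|\hat\phi_\nu-\phi_i\|\le8+3=11$. The error of a simulated NAND gate is at most twice the larger error of its arguments. A bit extracted at scale $j$ passes through at most $R_j$ such gates on any route. Thus, if $\sigma_1,\dots,\sigma_i$ are all good, the output bits of stage $i$ have error at most $\max_{j\le i}2^{R_j-p_j}=\epsilon_{i-1}$. In that case $\|\hat\phi_\nu-\phi_i\|\le8\epsilon_{i-1}$.

Use the latter bound before the first shift that is not good, and the bound $11$ from that shift on. Since $\sum_{i\ge j}2^{-k_{i-1}}\le2\cdot2^{-k_{j-1}}$, inequalities \eqref{eq:sum} and \eqref{eq:expand} give, on every path,
\[
\Bigl\|f_c(x)-\sum_{i=1}^r2^{-k_{i-1}}\hat\phi_{(\sigma_1,\dots,\sigma_i)}\Bigr\|
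\le12\cdot2^{-\alpha}+22\sum_{j:\ \sigma_j\text{ not good}}2^{-k_{j-1}}.
\]
The output $\hat f(x)$ is the average of the sum inside the norm, where the $\sigma_j$ are independent with probabilities $w_{j,\sigma}$. Since $R_j\ge\log S$, the probability that $\sigma_j$ is not good is at most $(d+1)2^{-p_j}\le\epsilon_{j-1}$. By \eqref{eq:sum}, $\|\hat f(x)-f_c(x)\|\le34\cdot2^{-\alpha}$.

\emph{(vi) Size and depth.} There are at most $2S^r\le2S\alpha$ prefixes, so the size is polynomial. We have $\tau_i=(r-i+1)L\log S$, $r-i+1\le m_i$, and $L\log S\le S^2$. It follows that $n_i,p_i=O(S^2m_i^2)$. Hence extraction $i$ finishes at depth $k_i+O(\log(Sm_i))\le k_i+O(\tau_i)$. Its results then pass only through stages $i,\dots,r$ and through the products of weights, which are formed from left to right. Writing $j=r-i$, the total depth is at most
\[
\max_{0\le j<r}\bigl(\alpha-S^j+K_3(j+1)^2L\log S\bigr)
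\]
for an absolute $K_3$. Choose an absolute $j_0\ge2$ such that $2^{j-2}\ge K_3(j+1)^2$ for all $j\ge j_0$. The terms with $j\ge j_0$ are at most $\alpha$, because $S^j\ge2^{j-2}L\log S$. The other terms are at most $\alpha+K_3j_0^2L\log S$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
We use two classical results of Bernstein; see \cite{dl}. First, there is an absolute $\beta>0$ such that, for $m\ge1$, every polynomial of degree at most $m$ differs from $|t|$ by at least $\beta/m$ somewhere on $[-1,1]$. Second, a trigonometric polynomial $Q$ of degree at most $m$ satisfies $\sup|Q'|\le m\sup|Q|$.

(a) Some output of $\F$ is continuous and piecewise affine but not affine on the box. It has two different affine pieces that meet along a facet in the interior. On a short transversal segment through a generic point of this facet, it equals $a+bt+\kappa|t|$ for $t\in[-1,1]$, with $\kappa\ne0$. The circuit restricts to a polynomial in $t$ of degree at most $2^D$. Its error is therefore at least $|\kappa|\beta2^{-D}$.

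(b) Let $n=2^{L/2-1}$ and $\epsilon=2^{1-\alpha}$. The function
\[
X(a,b)=\max\bigl(\min(a,b),\min(-a,-b)\bigr)=\sgn(ab)\min(|a|,|b|)
\]
uses two levels of binary maxima and linear blocks of norm one. Combine $x_1,\dots,x_n$ by a balanced tree of copies of $X$, and apply $X$ once more to the result and the constant $\epsilon$. This model has $L$ levels and $\lambda(\F)=1$, and it computes
\[
\F(x)=\sgn(x_1\cdots x_n)\min(\epsilon,|x_1|,\dots,|x_n|).
\]
Suppose that a polynomial $P$ of degree at most $2^D$ is within $\epsilon/2$ of $\F$ on $[-1,1]^n$. Since $\F$ is odd in each variable, taking the odd part of $P$ in each variable does not increase the error. We may thus assume that $x_1\cdots x_n$ divides $P$.

Then $Q(\theta)=P(\sin\theta,\dots,\sin\theta)$ is a trigonometric polynomial of degree at most $2^D$. It vanishes to order at least $n$ at $0$, and $|Q|\le3\epsilon/2$. At $\theta_0=\arcsin\epsilon\le\pi2^{-\alpha}$ we have $Q(\theta_0)\ge\epsilon/2$. Taylor's theorem and Bernstein's inequality give
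\[
\frac13\le\frac{(2^D\theta_0)^n}{n!}\le\Bigl(\frac{e\,2^D\theta_0}{n}\Bigr)^n .
\]
Hence $2^D\ge n2^\alpha/(3e\pi)>n2^{\alpha-5}$, that is, $D>\alpha+L/2-6$.
\end{proof}

\end{document}
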